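# The exact expressive power of first-order automata over infinite domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Geatti, Gianola and Gigante introduced first-order automata and proved that they accept every language of finite words definable in first-order linear temporal logic (FOLTL). We turn this inclusion into an exact characterization. Over any finite signature and any theory, consider languages of words that have at least one infinite sort. Such a language is accepted by a first-order automaton if and only if it is definable in existential second-order logic with explicit timestamps. Equivalently, it is described, length by length, by uniformly computably enumerable theories with auxiliary predicates. State predicates of arity two suffice for these languages, and unary ones do not.

We deduce that the automata can be complemented, or determinized, exactly when the theory has no infinite model. This answers two open questions. On infinite words over countable domains, acceptance conditions given by sentences cannot capture FOLTL, while a Büchi condition with one free variable per sort captures it over every theory.

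## 1 Introduction

Automata-based reasoning about linear temporal logic (Pnueli 1977) rests on two facts. Formulas can be compiled into automata, and the automata themselves are well understood. On finite words they match monadic second-order logic (Büchi 1960), and they can be complemented and determinized.

For *first-order* linear temporal logic (FOLTL), whose models are sequences of structures, the first fact was established by Geatti, Gianola and Gigante (2024), henceforth GGG. They defined *first-order automata* and showed that every FOLTL sentence on finite words has an equivalent automaton, over any signature and theory.

However, their theorem does not say how far the automata reach. GGG leave complementation and determinization open, report that no non-trivial non-regular language is known, and defer infinite words to future work.

This paper addresses these questions. Call a word *large* if at least one of its sorts is infinite. Over theories such as arithmetic or real closed fields, all words are large. We prove the following.

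1. Over any theory, the regular languages of large words are exactly those definable in existential second-order timestamp logic, and exactly those with a computably enumerable *presentation*. With one sort, a single binary state predicate suffices (Theorem 1).
2. Both the hypothesis and the arity are sharp (Theorems 2 and 3).
3. Complementation and determinization are always possible over a theory if and only if it has no infinite model (Theorem 4).
4. For computably enumerable theories without finite models, we identify the largest complement-closed class of regular languages (Theorem 5). Over pure equality, even FOLTL cannot be determinized (Theorem 6).
5. On infinite words, the extension suggested by GGG fails, but a *pointwise* Büchi condition captures FOLTL over every theory. On large words it yields exactly the isomorphism-closed $\Sigma^1_1$ languages (Theorems 7–9).

The common idea is that an automaton with an infinite sort can guess a copy of its whole input in advance, and check the copy while reading. Properties of the input then become properties of one structure, to which a classical theorem of Kleene, Craig and Vaught applies.

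Section 2 fixes notation. Section 3 states the main theorem, Section 4 gives the encoding behind it, and Section 5 shows its limits. Section 6 treats complementation and determinism, Section 7 treats infinite words, and Section 8 discusses related work. Proofs are collected in Appendix A.

## 2 Preliminaries

**Words.** Signatures are finite and many-sorted, with equality. As in GGG, each sort is interpreted as $\mathbb N$ or as $\{0,\dots,m-1\}$ with $m\ge1$, and $[\![\mathcal T]\!]$ is the set of all models of the theory $\mathcal T$ with such domains. By the Löwenheim–Skolem theorem, this restriction does not affect entailment. A model is *infinite* if some sort is infinite, and *finite* otherwise. We abbreviate computably enumerable as c.e.

A *$\mathcal T$-word* is a sequence $w=\langle\sigma_0,\dots,\sigma_{n-1}\rangle$ of members of $[\![\mathcal T]\!]$ that agree on the sorts and on the symbols declared *rigid*. It is *large* if its letters are infinite. We consider only non-empty words, and take complements among them. The empty word can always be handled by a proposition recording whether a letter has been read.

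FOLTL extends first-order logic with the operators $\mathsf X,\mathsf Y,\mathsf U,\mathsf S$ and the usual abbreviations $\mathsf F,\mathsf G$. Sentences are evaluated at position $0$, and $\mathsf X\top$ is false at the last position.

The *basic atom* $\alpha_r(\bar x)$ of a non-sort symbol $r$ is $r(\bar x)$ if $r$ is a predicate, and $r(x_1,\dots,x_{k-1})=x_k$ if it is a function. Every formula can be effectively *unnested*, so that its atoms are basic atoms or equalities of variables.

**Automata.** A *first-order automaton* is a tuple $\mathcal A=\langle\Sigma,\Gamma,\phi_0,\phi_T,\phi_F\rangle$. The state signature $\Gamma$ has the same sorts as the word signature $\Sigma$ and is otherwise disjoint from it. The sentences $\phi_0,\phi_F$ are over $\Gamma$. The sentence $\phi_T$ is over $\Gamma\cup\Sigma\cup\Gamma'$, where $\Gamma'$ primes the non-rigid symbols.

A *run* on $w$ is a sequence $\rho_0,\dots,\rho_n$ of $\Gamma$-structures, called *states*, with the domains of $w$. The states agree on rigid symbols and satisfy
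$$\rho_0\models\phi_0,\qquad \rho_i\oplus\sigma_i\oplus\rho'_{i+1}\models\phi_T\quad(i<n),$$
where $\oplus$ denotes the common expansion. The run is *accepting* if $\rho_n\models\phi_F$. The accepted $\mathcal T$-words form $\mathcal L_{\mathcal T}(\mathcal A)$, and such languages are *$\mathcal T$-regular*.

An automaton is *deterministic* if:

- each choice of domains admits at most one initial state;
- each state and letter admit at most one successor;
- all initial states agree on $\phi_F$.

It is *complete* if such initial states and successors always exist.

An automaton is *relational* if all its non-sort state symbols are non-rigid predicates. Every automaton can be made relational. Replace functions by their graphs, requiring functionality in $\phi_0$ and, for both copies, in $\phi_T$. Then replace each rigid predicate by a non-rigid one that $\phi_T$ keeps unchanged. This preserves the language and determinism.

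**Known results.** We rely on the following two results.

**Proposition 1** (GGG, Theorems 2 and 6). *Every FOLTL sentence has an automaton with the same language over every theory. Regular languages are closed under union, by a construction that adds one proposition to the state signatures.*

**Proposition 2** (Kleene 1952; Craig and Vaught 1958). *Let $\Psi$ be a c.e. theory without finite models in a finite one-sorted signature $\Delta$. There is a sentence $\chi$, over $\Delta$ and finitely many new predicates, such that $\chi$ entails $\Psi$ and every countable model of $\Psi$ expands to a model of $\chi$.*

Pakhomov and Visser (2019, Section 3) give a modern proof of Proposition 2. We also use compactness, interpolation (Craig 1957) and the definability theorem (Beth 1953). All sorts are shared in our applications, so the many-sorted versions follow by relativization.

## 3 Languages Beyond Temporal Logic

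We compare automata with three increasingly liberal ways of describing words.

**Definition 1** (Existential FOLTL). An *EFOLTL sentence* has the form $\exists P_1\dots\exists P_m\,\phi$, where the $P_i$ are fresh non-rigid predicates and $\phi$ is an FOLTL sentence. A word satisfies it if its letters can be expanded so that $\phi$ holds.

**Definition 2** (Existential timestamp logic). The *timestamp structure* of $w$ consists of the sorts of $w$, an ordered sort $\mathit{Time}=\{0,\dots,n-1\}$, and, for each non-sort symbol $r$, the relation $\{(i,\bar a):\sigma_i\models\alpha_r(\bar a)\}$. An *ETS sentence* is an existential second-order sentence over this structure. Its relation variables may have any number of time and data arguments.

The third formalism allows a separate description for each length. Let $\Sigma_n$ contain the sorts of $\Sigma$ and a copy $r^i$ of each other symbol for each $i<n$. The *flattening* $\mathrm{flat}(w)$ is the $\Sigma_n$-structure interpreting $r^i$ as $\sigma_i$ interprets $r$. Fix a computable list $R_0,R_1,\dots$ of *auxiliary predicates* over the sorts of $\Sigma$, with infinitely many of each type.

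**Definition 3** (Presentation). A *presentation* is a sequence $\Phi=(\Phi_n)_{n\ge1}$, where $\Phi_n$ is a set of sentences over $\Sigma_n$ and the auxiliary predicates, such that $\{(n,\theta):\theta\in\Phi_n\}$ is c.e. A word $w$ of length $n$ *satisfies* $\Phi$ if $\mathrm{flat}(w)$ expands to a model of $\Phi_n$.

Intuitively, an algorithm is told the length of the word and may then list infinitely many constraints, using infinitely many guessed relations of unbounded arity.

**Example 1.** Let $\mathcal A$ be relational, and use auxiliary predicates to name $n+1$ copies of its state predicates. As in GGG's emptiness procedure, the *unrolling*
$$\mathrm{unr}_n(\mathcal A)=\phi_0^0\wedge\bigwedge_{i<n}\phi_T^i\wedge\phi_F^n$$
says that these copies form an accepting run. Hence $\Phi_n=\{\mathrm{unr}_n(\mathcal A)\}$ is a presentation satisfied exactly by the accepted words.

Our main result says that, on large words, every presentation is equivalent to one of this special form.

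**Theorem 1.** *Let $\mathcal T$ be any $\Sigma$-theory and $L$ a set of $\mathcal T$-words. Then $L$ is $\mathcal T$-regular if and only if it is definable in EFOLTL. If all words in $L$ are large, the following are equivalent:*

- (a) *$L$ is $\mathcal T$-regular;*
- (b) *$L$ is the set of large $\mathcal T$-words satisfying some EFOLTL sentence;*
- (c) *$L$ is the set of large $\mathcal T$-words satisfying some ETS sentence;*
- (d) *$L$ is the set of large $\mathcal T$-words satisfying some presentation;*
- (e) *$L$ is the language of a relational automaton whose state predicates have arity at most two, with a single binary state predicate if $\Sigma$ has one sort.*

The first assertion follows easily from Proposition 1. The substance is the implication from (d) to (e). No effectiveness is required of $\mathcal T$.

**Example 2.** Suppose $\mathcal T$ has no finite model. Then "no two letters are equal" and "the length is prime" are $\mathcal T$-regular. So is every property written with first-order quantifiers over data, computable predicates on positions, and arbitrarily alternating quantifiers over relations on positions. For each fixed length, such a property unfolds effectively into a first-order sentence.

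## 4 From Presentations to Automata

Fix a sort $S$. We build an automaton for the words in which $S$ is infinite, and later take the union over all sorts.

### The record

Let $\Delta$ consist of the following fresh rigid symbols, all over $S$:

- constants $0,\ell$, a unary function $s$ and a binary function $\pi$;
- a unary predicate $D_K$ for each sort $K$;
- for each non-sort $r\in\Sigma$, a predicate $r^\sharp$ with one more argument than $\alpha_r$;
- a binary predicate $H$.

Write $\underline i$ for the term $s^i(0)$. Put $\langle\rangle=0$ and $\langle x_1,\dots,x_k\rangle=\pi(x_1,\langle x_2,\dots,x_k\rangle)$.

**Encoding 1** (Recorder). The state signature contains $\Delta$, a rigid function $\iota_K:K\to S$ for each sort $K$, and a non-rigid constant $t$ of sort $S$. We write $\iota\bar x$ for componentwise application.

1. The initial condition $\mathrm{rec}_0$ says that $t=0$, that $s$ is injective and omits $0$, and that each $\iota_K$ is a bijection from $K$ onto $D_K$.
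2. The transition relation is
$$\mathrm{rec}_T:=\ t'=s(t)\ \wedge\ \bigwedge_r\forall\bar x\,\bigl(\alpha_r(\bar x)\leftrightarrow r^\sharp(t,\iota\bar x)\bigr).$$

The $\Delta$-structure shared by the states of a run is its *record*. Intuitively, $r^\sharp$ is a table with one row per position, and the clock $t$ checks one row at each step.

For a sentence $\theta$ over $\Sigma_n$ and the auxiliary predicates, define a $\Delta$-sentence $\theta^*$ as follows. Unnest $\theta$. Turn each variable of sort $K$ into its own variable of sort $S$, relativized to $D_K$. Then replace
$$\alpha_{r^i}(\bar x)\ \text{ by }\ r^\sharp(\underline i,\bar x),\qquad R_j(\bar x)\ \text{ by }\ H(\underline j,\langle\bar x\rangle).$$

**Lemma 1.** *Let $M$ be the record of a run on a word $w$ of length $n$. Let $w^M$ expand $\mathrm{flat}(w)$ by making $R_j(\bar a)$ true iff $M\models H(\underline j,\langle\iota\bar a\rangle)$. Then $w^M\models\theta$ iff $M\models\theta^*$, for every $\theta$ as above.*

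### The encoding

The translation puts all lengths and all auxiliary predicates into one finite signature. A presentation therefore becomes a single theory.

**Encoding 2** (Automaton of a presentation). Given $\Phi$, let $\Psi$ consist of the axioms that $s$ is injective and omits $0$, together with
$$\ell=\underline n\ \to\ \theta^*\qquad(n\ge1,\ \theta\in\Phi_n).$$
This theory is c.e. and has no finite model. Take $\chi$ from Proposition 2, and add its new predicates to the recorder as rigid state symbols. The automaton $\mathcal A_S(\Phi)$ has
$$\phi_0:=\mathrm{rec}_0\wedge\chi,\qquad\phi_T:=\mathrm{rec}_T,\qquad\phi_F:=(t=\ell).$$

The record may contain elements that no numeral denotes. This is harmless: the final condition forces $\ell$ to equal the numeral of the true length, which activates the right axioms.

**Lemma 2.** *$\mathcal A_S(\Phi)$ accepts exactly the words that satisfy $\Phi$ and in which $S$ is infinite.*

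The state signature is then compressed by a known coding device (see Section 8).

**Lemma 3.** *For predicates $P_1,\dots,P_m$ over one sort, there are formulas $\delta_1,\dots,\delta_m$ over one binary predicate $E$ with the following property. For every interpretation of the $P_j$ on $\mathbb N$, there is $E\subseteq\mathbb N^2$ for which each $\delta_j$ defines $P_j$.*

## 5 Limits of the Encoding

**Finite models.** A finite domain has no room for a record, and no other construction can take its place.

**Theorem 2.**

1. *All ETS-definable sets of $\mathcal T$-words are $\mathcal T$-regular if and only if $\mathcal T$ has no finite model.*
2. *Over the empty theory with one non-rigid unary predicate, "no two letters are equal" is not regular.*

Item 2 gives a concrete non-regular language. By Example 2, it becomes regular once finite models are excluded.

**Arity.** In GGG's encoding, the arity of the state predicates is the number of free variables of the temporal subformulas. Theorem 1 lowers it to two on large words. Neither bound can be improved in its setting.

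**Theorem 3.** *Consider one-sorted signatures with non-rigid predicates.*

1. *Over the theory of infinite sets, the language of $\forall xy\,(p(x,y)\leftrightarrow\mathsf Xp(x,y))$ has no automaton whose state symbols are unary predicates, propositions and constants.*
2. *Let $p$ be unary, $a$ a proposition, and $k\ge1$. Over the empty theory, the language of*
$$\phi_k:=\forall x_1\dots x_k\Bigl(\mathsf F\bigl(a\wedge\textstyle\bigwedge_ip(x_i)\bigr)\leftrightarrow\mathsf F\bigl(\neg a\wedge\bigwedge_ip(x_i)\bigr)\Bigr)$$
*has no automaton whose state symbols are predicates of arity less than $k$.*

The case $k=1$ calls for a correction. GGG's encoding of $\phi_1$ is an equality-free monadic automaton, since a state proposition can be written as $\exists x\,P(x)$. By Item 2, no automaton with only propositions is equivalent to it. Their Theorem 10, which asserts such an equivalence, therefore fails as stated. We do not use it, and the classical decidability results for monodic FOLTL are unaffected.

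## 6 Complementation and Determinism

A presentation may simulate a different automaton at each length. By Theorem 1, a single automaton can do the same on large words, which permits diagonalization.

**Theorem 4.** *For every $\Sigma$-theory $\mathcal T$, the following are equivalent:*

- (a) *the $\mathcal T$-regular languages are closed under complement;*
- (b) *every $\mathcal T$-regular language has a deterministic automaton;*
- (c) *$\mathcal T$ has no infinite model.*

*Under (c), the deterministic automata can be chosen complete. Moreover, one automaton, depending only on $\Sigma$, refutes (a) for every $\mathcal T$ with an infinite model.*

So, over a theory with an infinite model, no logic closed under negation matches the automata. The next result shows how far such a logic can go.

**Theorem 5.** *Let $\mathcal T$ be c.e. and have no finite model. A language $L$ and its complement are both $\mathcal T$-regular if and only if there is a computable sequence of first-order $\Sigma_n$-sentences $\theta_n$ such that, for every $\mathcal T$-word $w$,*
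$$w\in L\iff\mathrm{flat}(w)\models\theta_{|w|}.$$

GGG obtain deterministic automata from pure-past sentences. This does not extend to FOLTL, even with one variable.

**Theorem 6.** *Let $\Sigma$ have one sort and one non-rigid unary predicate $p$. Over the empty theory, and over the theory of infinite sets, no deterministic automaton accepts the language of*
$$\mathsf F\Bigl(\mathsf X\top\wedge\forall x\,\bigl(p(x)\leftrightarrow\mathsf F(\neg\mathsf X\top\wedge p(x))\bigr)\Bigr).$$

## 7 Infinite Words

Words, runs and FOLTL extend to length $\omega$ in the obvious way, with domains still countable. GGG suggest that FOLTL can then be encoded with a Streett condition whose sets of states are given by sentences.

Call an acceptance condition *sentence-based* if acceptance of a run depends only on which sentences hold in each structure $\rho_i\oplus\sigma_i\oplus\rho'_{i+1}$. This covers Büchi, Rabin, Streett and Muller conditions given by sentences.

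**Theorem 7.** *Over the signature and either theory of Theorem 6, no automaton with a sentence-based condition accepts exactly the $\omega$-words satisfying $\forall x\,\mathsf Fp(x)$.*

Intuitively, each element has its own deadline, and sentences cannot track infinitely many deadlines. One free variable per sort repairs this.

**Definition 4** (Pointwise Büchi automaton). Replace $\phi_F$ by a $\Gamma$-formula $\beta(\bar x)$ with at most one free variable of each sort. A run is accepting if, for every $\bar a$, infinitely many of its states satisfy $\beta(\bar a)$.

**Encoding 3** (FOLTL on infinite words). Let $\phi$ be written with $\neg,\vee,\exists,\mathsf X,\mathsf Y,\mathsf U,\mathsf S$. Each subformula $\psi$ gets a non-rigid predicate $Q_\psi$ on its free variables. All constraints below are universally closed.

1. Initially, $Q_\phi$, $\neg Q_{\mathsf Y\psi}$ and $Q_{\psi\mathsf S\theta}\leftrightarrow Q_\theta$ hold.
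2. Transitions satisfy $Q_\psi\leftrightarrow\psi$ for atoms, make $Q$ commute with $\neg,\vee,\exists$, and satisfy
$$Q_{\mathsf X\psi}\leftrightarrow Q'_\psi,\qquad Q_{\psi\mathsf U\theta}\leftrightarrow Q_\theta\vee(Q_\psi\wedge Q'_{\psi\mathsf U\theta}),$$
$$Q'_{\mathsf Y\psi}\leftrightarrow Q_\psi,\qquad Q'_{\psi\mathsf S\theta}\leftrightarrow Q'_\theta\vee(Q'_\psi\wedge Q_{\psi\mathsf S\theta}).$$
3. Each sort $K$ gets a non-rigid unary predicate $V_K$, and $V(\bar x)$ says that each component lies in the $V_K$ of its sort. Each subformula $\eta=\psi\,\mathsf U\,\theta$ gets a non-rigid predicate $O_\eta$ of the same type as $Q_\eta$. Put
$$f_\eta:=\neg Q_\eta\vee Q_\theta,\qquad b:=\bigwedge_\eta\neg\exists\bar x\,O_\eta(\bar x).$$
Transitions also satisfy $V_K(x)\to V'_K(x)$ and
$$O'_\eta(\bar x)\leftrightarrow\neg f_\eta(\bar x)\wedge\bigl(O_\eta(\bar x)\vee(b\wedge V(\bar x))\bigr).$$
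4. The acceptance formula is $\beta:=b\wedge\bigwedge_KV_K(x_K)$.

The automaton works in rounds. Each round discharges the obligations of the tuples admitted so far, and $b$ marks its end.

**Theorem 8.** *For every signature, theory and FOLTL sentence $\phi$, Encoding 3 accepts exactly the $\omega$-words satisfying $\phi$.*

These automata also have an exact characterization. Code an $\omega$-word $w$ by the structure $\mathbb N_w$, which expands $(\mathbb N,0,s,+,\times)$ by the domains $D_K$ of the sorts and the relations $r^\sharp=\{(i,\bar a):\sigma_i\models\alpha_r(\bar a)\}$. A set of $\omega$-words over $\mathcal T$ is (lightface) $\Sigma^1_1$ if it consists of those for which $\mathbb N_w$ satisfies a fixed existential second-order sentence. Two words are *isomorphic* if a single permutation of each sort carries one to the other.

**Theorem 9.** *Over any theory, a set of large $\omega$-words is the language of a pointwise Büchi automaton if and only if it is $\Sigma^1_1$ and closed under isomorphism.*

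## 8 Discussion, Related Work, and Future Directions

The closest earlier work is GGG, to whom the model, the FOLTL encoding and the unrolling are due. They also observed that states can witness existential second-order properties of individual letters. Theorem 1 concerns such properties of the entire word. To our knowledge, no exact characterization of their automata was previously known.

Abiteboul, Herr and Van den Bussche (1999) and Toman and Niwiński (1996) proved that explicit timestamps are stronger than temporal connectives on temporal databases. Theorem 1 shows that, on large words, the gap closes under existential predicate quantification. Our counting arguments, and the test for repeated letters, follow the communication-complexity approach of the former paper.

Among related models, finite-memory automata are not closed under complement (Kaminski and Francez 1994). The alternating automata of Iosif and Xu (2019) are, but their letters are tuples of data values.

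Several of our tools are borrowed. Proposition 2 supplies the passage from infinitely many axioms to one. The reduction to a single binary predicate already occurs in Craig and Vaught (1958), and our proof of Lemma 3 uses the same loop device as Pakhomov and Visser (2019). Items 1 and 2 of Encoding 3 are the standard tableau, used with one fairness constraint per tuple by Padon et al. (2018). Item 3 combines the breakpoints of Miyano and Hayashi (1984) with growing finite sets resembling the footprints of Padon et al. Theorem 9 is an analogue of the correspondence between recursive automata and $\Sigma^1_1$ sets (Vardi 1991).

Two limitations remain. For languages containing words with finite domains, our only general characterization is by EFOLTL. Also, the encodings concern expressiveness, and we do not claim that they preserve decidable fragments. A natural next question, relevant to monitoring and synthesis, is which FOLTL sentences have deterministic automata.

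## References

- Abiteboul, S.; Herr, L.; and Van den Bussche, J. 1999. Temporal connectives versus explicit timestamps to query temporal databases. *J. Comput. Syst. Sci.* 58(1): 54–68.
- Beth, E. W. 1953. On Padoa's method in the theory of definition. *Indag. Math.* 15: 330–339.
- Büchi, J. R. 1960. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.* 6: 66–92.
- Craig, W. 1957. Three uses of the Herbrand–Gentzen theorem in relating model theory and proof theory. *J. Symb. Log.* 22(3): 269–285.
- Craig, W.; and Vaught, R. L. 1958. Finite axiomatizability using additional predicates. *J. Symb. Log.* 23(3): 289–308.
- Geatti, L.; Gianola, A.; and Gigante, N. 2024. A general automata model for first-order temporal logics (extended version). arXiv:2405.20057.
- Iosif, R.; and Xu, X. 2019. Alternating automata modulo first order theories. In *CAV*. See also arXiv:1811.02398.
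- Kaminski, M.; and Francez, N. 1994. Finite-memory automata. *Theor. Comput. Sci.* 134(2): 329–363.
- Kleene, S. C. 1952. Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. *Mem. Amer. Math. Soc.* 10: 27–68.
- Miyano, S.; and Hayashi, T. 1984. Alternating finite automata on ω-words. *Theor. Comput. Sci.* 32: 321–330.
- Padon, O.; Hoenicke, J.; McMillan, K. L.; Podelski, A.; Sagiv, M.; and Shoham, S. 2018. Temporal prophecy for proving temporal properties of infinite-state systems. In *FMCAD*. arXiv:2106.00966.
- Pakhomov, F.; and Visser, A. 2019. On a question of Krajewski's. *J. Symb. Log.* 84(1). arXiv:1712.01713.
- Pnueli, A. 1977. The temporal logic of programs. In *FOCS*.
- Toman, D.; and Niwiński, D. 1996. First-order queries over temporal databases inexpressible in temporal logic. In *EDBT*.
- Vardi, M. Y. 1991. Verification of concurrent programs: the automata-theoretic framework. *Ann. Pure Appl. Log.* 51: 79–98.

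## A Proofs

### Proof of Lemma 1

In the state $\rho_i$, the clock $t$ equals $\underline i$. Hence $\mathrm{rec}_T$ gives, for $i<n$,
$$w^M\models\alpha_{r^i}(\bar a)\iff M\models r^\sharp(\underline i,\iota\bar a).$$
The corresponding equivalence holds for auxiliary atoms by definition, and for equalities because each $\iota_K$ is injective. Since $\iota_K$ is onto $D_K$, induction on unnested formulas gives $w^M\models\theta(\bar a)$ iff $M\models\theta^*(\iota\bar a)$. ∎

### Proof of Lemma 2

Consider an accepting run on a word $w$ of length $n$, with record $M$. The axioms on $s$ make $S$ infinite. The final condition gives $M\models\ell=\underline n$, and $\chi$ gives $M\models\Psi$. So $M\models\theta^*$ for all $\theta\in\Phi_n$. By Lemma 1, $w^M\models\Phi_n$.

Conversely, let $S$ be interpreted as $\mathbb N$, and let $N$ be an expansion of $\mathrm{flat}(w)$ satisfying $\Phi_n$. Define $M$ as follows. Interpret $0,s$ in the standard way, $\ell$ as $n$, and $\pi$ as an injection $\mathbb N^2\to\mathbb N$. Let $D_K$ be the domain of $K$ and $\iota_K$ the inclusion. Put
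$$r^\sharp=\{(i,\bar a):i<n,\ \sigma_i\models\alpha_r(\bar a)\},\qquad H=\{(j,\langle\bar a\rangle):\bar a\in R_j^N\}.$$
Setting $t=i$ in the $i$-th state gives a run of the recorder that ends with $t=\ell$.

Tuple coding is injective for each fixed length, so $w^M=N$. By Lemma 1, $M$ satisfies the axioms of $\Psi$ for length $n$. The axioms for other lengths have false premises. Thus $M\models\Psi$, and $M$ expands to a model of $\chi$. Using this expansion in every state gives an accepting run. ∎

### Proof of Lemma 3

For a finite non-empty $X\subseteq\mathbb N$, let $\#X=\sum_{x\in X}2^x$. The pairing $[x,y]=\#\{\#\{x\},\#\{x,y\}\}$ is injective and has positive values. If $P_j$ has arity $k$, put
$$c_j(x_1,\dots,x_k)=[j,[x_1,\dots[x_k,0]\dots]],$$
which is $[j,0]$ when $k=0$. The map $(j,\bar x)\mapsto c_j(\bar x)$ is injective.

For $y>0$, let $E(x,y)$ hold iff bit $x$ of $y$ is $1$. Let $E(x,0)$ hold iff $x=0$, or $x=c_j(\bar a)$ for some $j$ and some $\bar a\in P_j$.

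Since $y<2^y$, the formula $E(z,z)$ defines $0$. For $k\ge1$, the formula
$$\neg E(z,z)\wedge\forall u\,\Bigl(E(u,z)\leftrightarrow\bigvee_{i=1}^k u=x_i\Bigr)$$
defines $z=\#\{x_1,\dots,x_k\}$. Every positive integer is $\#X$ for a set $X$ of smaller integers. So every fixed integer is definable, and so is every $c_j$, by formulas independent of the interpretation of the $P_j$. Let $\delta_j(\bar x)$ express $E(c_j(\bar x),0)$. ∎

### Proof of Theorem 1

Given $\exists\bar P\,\phi$, apply Proposition 1 to $\phi$, and move $\bar P$ from the word signature to the state signature. The state $\rho_i$ now supplies $\bar P$ at position $i$, so the automaton accepts the language of $\exists\bar P\,\phi$.

Conversely, let $\mathcal A$ be relational, and let $\hat\Gamma$ be a fresh copy of its state predicates. Existentially quantify the predicates of $\Gamma$ and $\hat\Gamma$ in
$$\phi_0\wedge\mathsf G\Bigl(\phi_T[\Gamma'/\hat\Gamma]\wedge\bigl(\mathsf X\top\to\textstyle\bigwedge_P\forall\bar x\,(\hat P(\bar x)\leftrightarrow\mathsf XP(\bar x))\bigr)\wedge\bigl(\neg\mathsf X\top\to\phi_F[\Gamma/\hat\Gamma]\bigr)\Bigr),$$
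where $[A/B]$ replaces the symbols of $A$ by those of $B$. The witnesses are exactly the accepting runs, with $\Gamma$ holding $\rho_i$ and $\hat\Gamma$ holding $\rho_{i+1}$ at position $i$. This proves the first assertion, and also (a) ⇒ (b).

(b) ⇒ (c). Unnest the sentence and give each quantified predicate a time argument. Then write out the semantics of the temporal operators with quantifiers over $\mathit{Time}$.

(c) ⇒ (d). Fix $n$. In the first-order part of the sentence, expand time quantifiers into finite conjunctions and disjunctions, and evaluate the comparisons between positions. Replace input atoms by the atoms $\alpha_{r^i}$. For each relation variable and each tuple of positions filling its time arguments, use a separate auxiliary predicate on the remaining arguments. The resulting sentence is computable from $n$, and its witnesses on $\mathrm{flat}(w)$ correspond to the original witnesses on the timestamp structure. Let $\Phi_n$ consist of this sentence.

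(d) ⇒ (e). For each sort $S$, make $\mathcal A_S(\Phi)$ relational. Its state predicates are the binary graphs of $\iota_K$ for $K\ne S$, and predicates $P_1,\dots,P_m$ over $S$ alone. Substitute $\delta_j(E)$ for $P_j$ and $\delta_j(E')$ for $P'_j$.

Every accepting run of the new automaton defines an accepting run of the old one. Conversely, $S$ is infinite in every accepting run of the old automaton, so Lemma 3 codes each of its states. The language is therefore unchanged. By Lemma 2, the union over all $S$ accepts $L$. The union adds only propositions, and is unnecessary when there is one sort.

(e) ⇒ (a) is immediate. ∎

### A counting claim

**Claim.** *Let $\Sigma$ have one sort and only non-rigid predicates. Let $\mathcal A$ have $c$ state predicates, of arity at most $k$, and no state functions. Let $u_i,v_i$ $(i\in I)$ be words on a domain of size $d$ such that $\mathcal A$ accepts $u_iv_j$ iff $i=j$. Then $|I|\le2^{cd^k}$.*

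*Proof.* Choose an accepting run on each $u_iv_i$, and take its state after $u_i$. If these states coincide for $i$ and $j$, splicing the runs shows that $u_iv_j$ is accepted, so $i=j$. There are at most $2^{cd^k}$ states on this domain. ∎

Below, $[d]=\{0,\dots,d-1\}$. A word *lists* a family of sets if the unary predicate $p$ takes each member of the family as its value exactly once, and takes no other value.

### Proof of Theorem 2

*Item 1.* If $\mathcal T$ has no finite model, all words are large and Theorem 1 applies.

Suppose instead that $\sigma$ is a finite model. An ETS sentence can say that there are a set $X\subseteq\mathit{Time}$ and a bijection $X^2\to\mathit{Time}$, that is, that the length is a square. On the words $\sigma^n$, any first-order automaton acts as a finite automaton over one letter. Its set of accepted lengths is ultimately periodic, so it is not the set of squares.

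*Item 2.* For a family $\mathcal F$ of exactly $2^{d-1}$ subsets of $[d]$, let $u_{\mathcal F}$ list $\mathcal F$, and let $v_{\mathcal F}$ list the remaining subsets. The letters of $u_{\mathcal F}v_{\mathcal G}$ are distinct iff $\mathcal F\subseteq\mathcal G$, hence iff $\mathcal F=\mathcal G$. For a relational automaton accepting the language, the Claim gives
$$2^{2^{d-1}}\le\binom{2^d}{2^{d-1}}\le2^{cd^k}.$$
This fails for large $d$. ∎

### Proof of Theorem 3

*Item 1.* Let $\sigma=(\mathbb N,<)$, and let $\rho_0,\rho_1,\rho_2$ be an accepting run on $\sigma\sigma$. In $\rho_1$, there are two elements that satisfy the same unary predicates and are not named by constants. Their transposition $g$ fixes $\rho_1$, including its rigid symbols. Thus $\rho_0,\rho_1,g\rho_2$ is an accepting run on $\langle\sigma,g\sigma\rangle$. Since $g\sigma\ne\sigma$, this word violates the sentence.

*Item 2.* Let $\mathcal F$ range over the non-empty families of $k$-element subsets of $[d]$. Let $u_{\mathcal F}$ list $\mathcal F$ with $a$ true, and let $v_{\mathcal F}$ list it with $a$ false.

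The word $u_{\mathcal F}v_{\mathcal F}$ satisfies $\phi_k$. If $\mathcal F\ne\mathcal G$, a tuple enumerating a set in their symmetric difference falsifies $\phi_k$ on $u_{\mathcal F}v_{\mathcal G}$. With arities below $k$, the Claim gives $2^{\binom dk}-1\le2^{cd^{k-1}}$, which fails for large $d$. ∎

### Proof of Theorem 4

(a) ⇒ (c), and the last assertion. Effectively enumerate the relational automata over $\Sigma$, up to renaming of state symbols, as $\mathcal A_1,\mathcal A_2,\dots$. The sets $\Phi_n=\{\mathrm{unr}_n(\mathcal A_n)\}$ form a presentation. Theorem 1, applied to the empty theory, gives an automaton $\mathcal D$ such that, for every large word $w$,
$$\mathcal D\text{ accepts }w\iff\mathcal A_{|w|}\text{ accepts }w.$$
Let $\mathcal T$ have an infinite model, and choose an infinite $\sigma\in[\![\mathcal T]\!]$. For every $e$, the automata $\mathcal D$ and $\mathcal A_e$ agree on the $\mathcal T$-word $\sigma^e$. So no $\mathcal A_e$ accepts the complement of $\mathcal L_{\mathcal T}(\mathcal D)$.

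(c) ⇒ (b). By compactness, some $d$ bounds the size of every sort in every model of $\mathcal T$. Let $\mathcal A$ be relational. Let $q,q_1,q_2$ range over its finitely many states whose sorts have size at most $d$.

For each $q$, take a tuple $\bar x$ with one variable for each element of each sort of $q$. States with the same domains use the same tuple. Let $\mathrm{enum}_q(\bar x)$ say that $\bar x$ lists every sort without repetition. A tuple $\bar a$ satisfying this formula is a sortwise permutation $g_{\bar a}$ of the domains of $q$.

For $q_1,q_2$ with the same domains, let $\tau_{q_1,q_2}(\bar x)$ be the disjunction of the diagrams of the $\Sigma$-structures $\sigma$ with $q_1\oplus\sigma\oplus q_2'\models\phi_T$. Here a diagram is the conjunction of the true basic atoms and negated basic atoms. For an enumeration $\bar a$, a letter satisfies $\tau_{q_1,q_2}(\bar a)$ iff $\mathcal A$ can move on that letter from $g_{\bar a}q_1$ to $g_{\bar a}q_2$.

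The new automaton has predicates $W_q$ and a proposition $\mathit{read}$.

- Initially, $\mathit{read}$ is false. The predicate $W_q$ is defined by $\mathrm{enum}_q$ if $q\models\phi_0$, and is empty otherwise.
- Transitions make $\mathit{read}'$ true and define $W'_{q_2}(\bar x)\leftrightarrow\bigvee_{q_1}(W_{q_1}(\bar x)\wedge\tau_{q_1,q_2}(\bar x))$, where $q_1$ has the domains of $q_2$.
- The final condition is $\mathit{read}\wedge\bigvee_{q\models\phi_F}\exists\bar x\,W_q(\bar x)$.

All predicates are explicitly defined and no initial state is final, so this automaton is complete and deterministic. By induction along a $\mathcal T$-word, $W_q(\bar a)$ holds iff $\bar a$ satisfies $\mathrm{enum}_q$ and $\mathcal A$ can reach $g_{\bar a}q$ on the prefix read. The languages therefore agree.

(b) ⇒ (a). Let $\mathcal A$ be deterministic and relational. By Beth's theorem, each state predicate $P$ has a formula $\gamma^0_P$ over the sorts alone, and a formula $\gamma_P$ over $\Gamma\cup\Sigma$, such that
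$$\phi_0\models\forall\bar x\,(P\leftrightarrow\gamma_P^0),\qquad\phi_T\models\forall\bar x\,(P'\leftrightarrow\gamma_P).$$
Use these explicit definitions as the initial condition and transition relation of a new automaton. Add a proposition $\mathit{ok}$, with $\mathit{ok}\leftrightarrow\phi_0$ initially and $\mathit{ok}'\leftrightarrow(\mathit{ok}\wedge\phi_T)$ at each step.

The new automaton has exactly one run on each word. Any run of $\mathcal A$ equals the $\Gamma$-part of this run, and the $\Gamma$-part is a run of $\mathcal A$ iff $\mathit{ok}$ holds at the end. The final condition $\neg(\mathit{ok}\wedge\phi_F)$ thus gives the complement. ∎

### Proof of Theorem 5

Given the $\theta_n$, apply Theorem 1 to the presentations $\{\theta_n\}$ and $\{\neg\theta_n\}$.

Conversely, take relational automata for $L$ and its complement. Let $\mu_n$ and $\nu_n$ be their unrollings, written with disjoint auxiliary predicates. Let $\mathcal T_n$ say that each of the $n$ letters satisfies $\mathcal T$, and that the copies of each rigid symbol agree. These theories are uniformly c.e., and their countable models are, up to isomorphism, the flattenings of the $\mathcal T$-words of length $n$.

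The set $\mathcal T_n\cup\{\mu_n,\nu_n\}$ is unsatisfiable. Compactness and interpolation give a $\Sigma_n$-sentence $\theta_n$ with
$$\mathcal T_n\vdash\mu_n\to\theta_n,\qquad\vdash\theta_n\to\neg\nu_n.$$
Such a sentence can be computed from $n$ by searching through sentences and proofs. If $w\in L$, some expansion of $\mathrm{flat}(w)$ satisfies $\mu_n$, so $\theta_n$ holds. Otherwise some expansion satisfies $\nu_n$, so $\theta_n$ fails. ∎

### Proof of Theorem 6

The sentence says that the last letter equals an earlier one. Suppose its language is accepted by a deterministic relational automaton with $c$ predicates of arity at most $k$.

Work on the domain $\mathbb N$. For each non-empty family $\mathcal F$ of subsets of $[d]$, let $u_{\mathcal F}$ list $\mathcal F$. Appending a letter with $p=X$ gives an accepted word iff $X\in\mathcal F$. Hence $u_{\mathcal F}$ has a run, necessarily unique, and distinct families lead to distinct last states.

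A permutation fixing $[d]$ pointwise fixes $u_{\mathcal F}$ and maps runs to runs. By uniqueness, it fixes the last state. Any tuple of length at most $k$ can be moved into $[d+k]$ by such a permutation, so that state is determined by its restriction to $[d+k]$. It follows that $2^{2^d}-1\le2^{c(d+k)^k}$, which fails for large $d$. ∎

### Proof of Theorem 7

The word on $\mathbb N$ with $p^{\sigma_i}=\{i\}$ satisfies the sentence. Take an accepting run on it. Flatten the word and the run into one structure $N$ in a countable signature, using one copy of each rigid symbol.

For a new constant $c$, the set $\mathrm{Th}(N)\cup\{\neg p^i(c):i\in\mathbb N\}$ is finitely satisfiable in $N$. It therefore has a countably infinite model, which we place on $\mathbb N$. This model yields a word and a run in which each step satisfies the same sentences as before. The run is accepting, but the element $c$ never satisfies $p$. ∎

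### Proof of Theorem 8

Fix an $\omega$-word. Call a labelling by the predicates $Q_\psi$ *fair* if each $f_\eta(\bar a)$ holds infinitely often. Call it *correct* if, at every position, each $Q_\psi$ is the set of tuples satisfying $\psi$.

The correct labelling is fair and satisfies Items 1 and 2, apart possibly from the conjunct $Q_\phi$. Conversely, a fair labelling satisfying these constraints is correct, by induction on subformulas. The first-order cases and those of $\mathsf X,\mathsf Y$ are immediate, and that of $\mathsf S$ follows by induction on the position.

For $\eta=\psi\,\mathsf U\,\theta$, fix a tuple. If $\eta$ holds at $i$, backward induction from a witness for $\theta$ gives $Q_\eta$ at $i$. If $Q_\eta$ holds at $i$, let $j\ge i$ be the first position where $f_\eta$ holds. The constraint for $\mathsf U$ gives $Q_\psi$ on $[i,j)$ and $Q_\eta$ at $j$. So $Q_\theta$ holds at $j$, and $\eta$ holds at $i$.

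Now take an accepting run. Every element eventually stays in its $V_K$, and $b$ holds infinitely often. Suppose $f_\eta(\bar a)$ is eventually always false. At a later position satisfying $b\wedge V(\bar a)$, the tuple $\bar a$ enters $O_\eta$, and it never leaves. Then $b$ never holds again, a contradiction. The labelling is thus fair and correct, and the conjunct $Q_\phi$ gives $\phi$.

Conversely, suppose the word satisfies $\phi$. Use the correct labelling. At position $i$, let $V_K$ contain the elements that are at most $i$, and start with all $O_\eta$ empty. Each $O_\eta$ is finite at every position. While $b$ fails, no tuple enters any $O_\eta$, and fairness eventually removes each tuple present. So $b$ holds infinitely often, and the run is accepting. ∎

### Proof of Theorem 9

Accepted languages are closed under isomorphism. A run is described by finitely many relations with a time argument, and being an accepting run is a first-order property of these relations over $\mathbb N_w$. So accepted languages are $\Sigma^1_1$.

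Conversely, let $L$ be an isomorphism-closed set of large $\omega$-words, defined by $\exists\bar Z\,\xi$ with $\xi$ first-order. For a sort $S$, extend the recorder by fresh rigid symbols $+,\times,\bar Z$ and a non-rigid unary predicate $V$, all over $S$. Add the following to the initial condition:

- the sentence $\xi$, and the recursion equations for $+$ and $\times$;
- $D_K(s(x))\to D_K(x)$, for each sort $K$;
- that the data arguments of each $r^\sharp$ lie in the appropriate sets $D_K$;
- that $V$ is empty.

Add $\forall x\,(V'(x)\leftrightarrow V(x)\vee x=t)$ to the transition relation, and take $\beta:=V(x)$.

If $w\in L$ and $S$ is infinite in $w$, then $\mathbb N_w$, its witnesses $\bar Z$ and the inclusions $\iota_K$ give an accepting run.

Now take any accepting run on an $\omega$-word $w$ over $\mathcal T$. By $\beta$, every element of $S$ is denoted by a numeral. The axioms on $s$ and the recursion equations then make $h:\underline i\mapsto i$ an isomorphism onto standard arithmetic. Each $h(D_K)$ is an initial segment of the same size as $K$, so $h\circ\iota_K$ permutes the domain of $K$.

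Let $v$ be the image of $w$ under these permutations. By $\mathrm{rec}_T$, the map $h$ carries the sets $D_K$ and the relations $r^\sharp$ to those of $\mathbb N_v$. Hence $\mathbb N_v\models\exists\bar Z\,\xi$. So $v\in L$, and therefore $w\in L$.

Finally, combine the automata for all sorts, using disjoint state symbols and rigid propositions $e_S$ of which exactly one is true. Impose the constraints for $S$ when $e_S$ holds, and take $\beta:=\bigvee_S(e_S\wedge V_S(x_S))$. This is a pointwise Büchi automaton for $L$. ∎
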